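# Non-sliding relay oscillations of stable inverse-response plants of relative degree one are guaranteed up to order three, and not beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal relay is placed in negative feedback with a stable, strictly proper, rational plant of positive DC gain. Rabi stated that a non-sliding periodic orbit exists whenever the plant has relative degree one and its step response starts in the wrong direction. We determine the orders for which this is true.

(i) It is true up to order three, with real or complex poles. The orbit can be taken symmetric, unimodal and transversal, with half period equal to the first zero of the Tsypkin function. This follows from a theorem for plants of any order, which also reaches relative degrees two and three. That theorem assumes a high-frequency phase condition, and a sign condition on the impulse response after two modes are removed.

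(ii) It is false in every order $n\ge4$. We give explicit families containing plants with no non-sliding periodic orbit of any period.

We also show that, for third order plants of relative degree two or three, a periodic orbit exists exactly when the root locus meets the imaginary axis.

**Index terms:** relay feedback, self-oscillation, Tsypkin locus, grazing, balanced words.

## I. Introduction

Relay auto-tuning [1] reads plant parameters from a periodic oscillation of the closed loop. One therefore wants to know which plants are certain to have such an oscillation.

Rabi [2, Theorem 2] proposed an answer for every order: a stable plant with positive DC gain, relative degree one, and an odd number of positive real zeros always has a non-sliding periodic orbit. Such plants are called BRL-URF in [2].

The proof applies Brouwer's theorem to an iterate of the map between switching points. It derives the continuity of that map from a statement about trajectories that cross the switching hyperplane. But a trajectory can also touch the hyperplane without crossing it, and there the switching time jumps. We show that the conclusion itself fails from order four onwards. We also prove a stronger conclusion, for a class that includes all BRL-URF plants of lower order, by a method that needs no continuity of this map.

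### A. Earlier results on relay oscillations

Tsypkin [3] and Åström [4] give a scalar equation for the half period of a symmetric, unimodal orbit. A root gives an orbit only if the corresponding output keeps the correct sign for the whole half period. This inequality is normally checked for one plant at a time.

For second order BRL-URF plants, a globally attracting cycle is known to exist [5], [6]. Third order loops with real poles and no zeros were studied by Hastings [7], and by Johansson and Rantzer [8]. General third order loops can have asymmetric and sliding orbits [9].

For higher orders there are Megretski's conditions on the step response [10], matrix inequality tests for a given cycle [11], and fixed point approaches [12], [13]. Recent work treats discrete time [14], or assumes the orbit's existence in order to design circuits [15].

For switches with hysteresis, Seidman [16] discussed tangencies as an obstacle to proving periodicity. Gurevich and Tikhomirov [17] studied how periodic solutions of a thermostat problem appear and disappear. Tangencies are known to produce circle maps with gaps [18], and such maps can have irrational rotation numbers [19], [20]. Our counterexample borrows this mechanism, together with a standard argument about balanced words [21, Ch. 2].

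### B. Our results

Section III concerns stable plants $G$ with $G(0)>0$ and $\operatorname{Im}G(j\omega)>0$ for all large $\omega$. Let $g$ be the impulse response. Suppose that for some $\alpha,\beta>0$ the function $\ddot g+\alpha\dot g+\beta g$ is either nonpositive, or a positive combination of decaying real exponentials. Theorem 1 shows that the *smallest* root of the half period equation then gives a true orbit. The main tool is an identity that recovers the sign of the output from the signs of the Tsypkin function at shorter half periods.

The hypothesis on $g$ is automatic up to order three, so every BRL-URF plant of such order is covered (Corollary 1). For third order plants of relative degree two or three, the root locus test suggested in [2] becomes necessary and sufficient (Corollary 2).

Section IV constructs, in every order $n\ge4$, BRL-URF plants with no non-sliding periodic orbit (Theorem 2). Asymmetric orbits and orbits with any finite number of switches are all excluded.

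## II. Preliminaries

### A. The relay and its periodic orbits

Throughout, the plant
$$G(s)=C(sI-A)^{-1}B=\frac{b(s)}{a(s)}=\frac{b_{n-1}s^{n-1}+\dots+b_0}{s^n+a_{n-1}s^{n-1}+\dots+a_0}$$
is real, the realization is minimal, $A$ is Hurwitz, and $G(0)>0$. The relay feedback system (RFS) is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u\in-\operatorname{sign}(y),$$
where $\operatorname{sign}(0)=[-1,1]$ and solutions are absolutely continuous.

**Definition 1.** A *periodic orbit* is a nonconstant periodic solution.

- It is *regular*, or non-sliding, if $y$ has finitely many zeros per period.
- It is *symmetric and unimodal*, with half period $T$, if after a time shift $x(t+T)=-x(t)$ and $y>0$ on $(0,T)$.
- Such an orbit is *transversal* if also $\dot y(0+)>0>\dot y(T-)$.

The orbits asserted in [2] are regular. Our definition lets the relay either switch or not switch at a tangential contact, so Theorem 2 holds under both conventions.

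### B. The BRL-URF plants

Since $b_0>0$, the plant is BRL-URF exactly when $CB=b_{n-1}<0$, with zeros counted by multiplicity. This forces $n\ge2$. It also implies the condition
$$\operatorname{Im}G(j\omega)>0\quad\text{for all sufficiently large }\omega. \tag{H}$$

### C. The output between switches

Let $g(t)=Ce^{At}B$ and $E(t)=\int_t^\infty g$, so that $E(0)=G(0)$. Let $u$ be periodic and equal to $-(-1)^k$ on the consecutive intervals $(t_k,t_{k+1})$, $k\in\mathbb Z$. Splitting the convolution integral at the switching times shows that the periodic response satisfies
$$(-1)^k y(t_k+t)=2\sum_{m\ge0}(-1)^mE(t+t_k-t_{k-m})-G(0) \tag{1}$$
for $0\le t\le t_{k+1}-t_k$. For the square wave, $t_k=kT$, we write
$$y_T(t)=2\sum_{m\ge0}(-1)^mE(t+mT)-G(0),\qquad F(T)=y_T(T)=-y_T(0). \tag{2}$$
We call the continuous function $F$ the *Tsypkin function*. If $F(T)=0$ and $y_T>0$ on $(0,T)$, then the square wave agrees with the relay law. The periodic response is then a symmetric, unimodal orbit.

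**Lemma 1.** *Under* (H), *$F$ has a smallest positive zero $T_*$, and $F>0$ on $(0,T_*)$.*

*Proof.* The Fourier series of the square wave gives Tsypkin's formula
$$F(T)=\frac4\pi\sum_{k=1,3,5,\dots}\frac1k\operatorname{Im}G(jk\pi/T).$$
Hence $F(T)>0$ for all small $T$. By (2), $F(T)\to-G(0)<0$ as $T\to\infty$. ∎

## III. The first zero of the Tsypkin function gives an orbit

Choose $\alpha,\beta>0$ and put
$$q(s)=s^2+\alpha s+\beta=(s+\lambda_1)(s+\lambda_2),\qquad h=\ddot g+\alpha\dot g+\beta g\quad(t>0).$$
We call $h$ the *residual*. Its Laplace transform is the strictly proper part of $q(s)G(s)$.

### A. Nonpositive residuals

**Lemma 2.** *Assume* (H) *and $h\le0$. Then $y_{T_*}>0$ on $(0,T_*)$, and $\dot y_{T_*}(0)>0>\dot y_{T_*}(T_*)$.*

*Proof.* We have $\ddot E+\alpha\dot E+\beta E=\int_t^\infty h$. So for every $T$,
$$\ddot y_T+\alpha\dot y_T+\beta y_T=-\beta G(0)+2\sum_{m\ge0}\int_{t+2mT}^{t+(2m+1)T}h<0 .$$
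Put $Y=e^{\alpha t/2}y_T$ and $\Omega=\beta-\alpha^2/4$. Then $f=-(\ddot Y+\Omega Y)$ is positive.

If $\Omega>0$, take $T=\pi/\sqrt\Omega$ and integrate by parts:
$$0>\int_0^T(\ddot Y+\Omega Y)\sin(\sqrt\Omega\,t)\,dt=\sqrt\Omega\,\bigl(e^{\alpha T/2}-1\bigr)F(T).$$
Thus $T_*<\pi/\sqrt\Omega$. Whatever the sign of $\Omega$, the solution of $\ddot\psi+\Omega\psi=0$, $\psi(0)=0$, $\dot\psi(0)=1$ is therefore positive on $(0,T_*]$.

Now take $T=T_*$. Since $Y(0)=Y(T)=0$,
$$\psi(T)\,Y(t)=\psi(T-t)\int_0^t\psi(r)f(r)\,dr+\psi(t)\int_t^T\psi(T-r)f(r)\,dr .$$
This gives $Y>0$ on $(0,T)$ and $\dot Y(0)>0>\dot Y(T)$. ∎

### B. An identity for the output

For real $t$ and $p$ define
$$\chi_t(X)=(X-e^{\lambda_1t})(X-e^{\lambda_2t}),\qquad S_t=e^{\lambda_1t}+e^{\lambda_2t},$$
$$\Pi_t=\chi_t(-1)=1+S_t+e^{\alpha t},\qquad Q(p,t)=\prod_{l=1}^2\frac{e^{pt}-e^{\lambda_lt}}{p-\lambda_l}.$$
A quotient with $p=\lambda_l$ is read as $te^{pt}$.

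The two factors of $Q$ are either complex conjugates, or real and of the same sign. The same holds for the factors of $\Pi_t$, and these never vanish. Hence
$$\Pi_t>0,\qquad Q(p,t)\ge0. \tag{3}$$

**Lemma 3.** *Let $h(t)=\sum_ik_ie^{-p_it}$, with $k_i$ real and the $p_i>0$ distinct. For all $t,r>0$ and $T=t+r$,*
$$\bigl(e^{\alpha t}-e^{-\alpha r}\bigr)y_T(t)=\Pi_tF(t)+\Pi_{-r}F(r)-(S_t+S_{-r})F(T)+R(t,r), \tag{4}$$
*where*
$$R(t,r)=\sum_i\frac{2k_i}{p_i(e^{p_it}+e^{-p_ir})}\left[\frac{1-e^{-p_ir}}{1+e^{p_it}}\,Q(p_i,t)+\frac{e^{p_it}-1}{1+e^{-p_ir}}\,Q(p_i,-r)\right].$$

*Proof.* Write $y$ for $y_T(t)$. Since $\Pi_t-S_t=1+e^{\alpha t}$, the claim is that $R(t,r)$ equals
$$\Lambda(G)=\Pi_t\bigl(y-F(t)\bigr)-S_t\bigl(y-F(T)\bigr)-\Pi_{-r}\bigl(y+F(r)\bigr)+S_{-r}\bigl(y+F(T)\bigr).$$
For fixed $q,t,r$, this expression is linear in $G$.

*Step 1: a single mode.* Take $G=\lambda/(s+\lambda)$ with $\lambda$ complex and $\operatorname{Re}\lambda>0$. Put $X=e^{\lambda t}$ and $z=e^{-\lambda r}$. By (2),
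$$y=\frac2{X+z}-1,\quad F(t)=\frac{1-X}{1+X},\quad F(r)=\frac{z-1}{z+1},\quad F(T)=\frac{z-X}{z+X}.$$
Substitution gives
$$\Lambda=\frac2{X+z}\left[(1-z)\Bigl(\frac{\Pi_t}{1+X}-S_t\Bigr)+(X-1)\Bigl(\frac{\Pi_{-r}}{1+z}-S_{-r}\Bigr)\right].$$
Polynomial division gives
$$\frac{\Pi_t}{1+X}-S_t=\frac{\chi_t(X)}{1+X}-(X-1),$$
and likewise with $(-r,z)$ in place of $(t,X)$. The two polynomial terms cancel in $\Lambda$, leaving
$$\Lambda=\frac2{X+z}\left[\frac{1-z}{1+X}\,\chi_t(X)+\frac{X-1}{1+z}\,\chi_{-r}(z)\right]. \tag{5}$$

*Step 2: summing the modes.* For some real $h_0,h_1$, the plant is
$$G(s)=\frac1{q(s)}\Bigl(h_1s+h_0+\sum_i\frac{k_i}{s+p_i}\Bigr). \tag{6}$$
Suppose first that $\lambda_1,\lambda_2$ and the $p_i$ are all distinct. Expand $G$ in the modes $\lambda/(s+\lambda)$. By (5), the modes $\lambda_1,\lambda_2$ contribute nothing. The mode $p_i$ has coefficient $k_i/(p_i\,q(-p_i))$. Since $\chi_t(e^{pt})=q(-p)Q(p,t)$, the contributions add up to $R(t,r)$.

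Both sides of (4) are continuous in $(\alpha,\beta)$ when $h_0,h_1,k_i,p_i$ are held fixed. This covers coincident poles. ∎

### C. A periodic orbit exists

**Theorem 1.** *Let the plant be stable and of any order, with $G(0)>0$, and let* (H) *hold. Suppose that for some $\alpha,\beta>0$ the residual satisfies one of the following:*

- (N) *$h(t)\le0$ for all $t>0$;*
- (P) *$h(t)=\sum_{i=1}^mk_ie^{-p_it}$, with $m\ge1$ and all $k_i,p_i>0$.*

*Then the RFS has a symmetric, unimodal, transversal periodic orbit. Its half period is the smallest positive zero of $F$.*

*Proof.* Case (N) is Lemma 2. In case (P), put $T=T_*$ in (4). Then $F(T)=0$, while $F(t)$ and $F(r)$ are positive. By (3),
$$\bigl(e^{\alpha t}-e^{-\alpha r}\bigr)y_T(t)>R(t,r)\ge0,\qquad 0<t<T.$$
So $y_T>0$ on $(0,T)$, and we have an orbit.

For transversality, divide this inequality by $r$ and let $r\downarrow0$. Then do the same with $t$. Since $Q(p,t)=O(t^2)$ near $t=0$, we get
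$$-(e^{\alpha T}-1)\,\dot y_T(T)\ge\sum_i\frac{2k_iQ(p_i,T)}{(1+e^{p_iT})^2},\qquad(1-e^{-\alpha T})\,\dot y_T(0)\ge\sum_i\frac{2k_iQ(p_i,-T)}{(1+e^{-p_iT})^2}.$$
Either sum can vanish only if $\lambda_1,\lambda_2$ are nonreal and $e^{\lambda_1T}=e^{\lambda_2T}=e^{p_iT}$ for all $i$. In that case all poles are simple, and every mode has the same value of $F(T)$. Summing the modes gives $F(T)=-G(0)\tanh(p_1T/2)\ne0$, a contradiction. ∎

Here are plants of arbitrary order to which the theorem applies. The roots of $q$ may be as lightly damped as we wish.

- Any plant (6) with positive $k_i$ and positive DC gain is covered if $h_1<0$. It is also covered if $h_1=0$ and $\alpha h_0<\sum_ik_i$, because then $G(s)=h_0s^{-2}+(\sum_ik_i-\alpha h_0)s^{-3}+O(s^{-4})$. Relative degrees one, two and three all occur.
- Let $P$ be any stable, strictly proper plant with nonnegative impulse response. Then $(h_1s+h_0-P(s))/q(s)$ is covered if $h_1<0$ and $h_0>P(0)$.

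### D. Plants of order at most three

**Corollary 1.** *The conclusion of Theorem 1 holds for every stable plant of order at most three that satisfies $G(0)>0$ and* (H). *In particular, it holds for every BRL-URF plant of order at most three.*

*Proof.* No first order plant meets the hypotheses. If $n=2$, take $q=a$, so that $h=0$. If $n=3$, factor $a(s)=(s+p)q(s)$ with $p>0$. Then $h(t)=b(-p)e^{-pt}$, which satisfies (N) or (P). ∎

**Corollary 2.** *For a stable third order plant with $G(0)>0$ and $b_2\le0$, the following are equivalent:*

1. *$a+\gamma b$ fails to be Hurwitz for some $\gamma>0$;*
2. *$b_2<0$ or $b_0>a_2b_1$;*
3. *the RFS has a symmetric, unimodal, transversal periodic orbit;*
4. *the RFS has a periodic orbit, regular or not.*

*Proof.* If $b_2<0$, all four statements hold, by Corollary 1 and because $a_2+\gamma b_2<0$ for large $\gamma$.

Let $b_2=0$. Routh's condition $a_2(a_1+\gamma b_1)>a_0+\gamma b_0$ shows that 1 and 2 are equivalent. Next,
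$$|a(j\omega)|^2\operatorname{Im}G(j\omega)=\omega\bigl[(b_0-a_2b_1)\omega^2+a_0b_1-a_1b_0\bigr].$$
So 2 implies (H), hence 3, hence 4.

The remaining implication is a classical multiplier argument in the manner of Zames and Falb [22]. If 2 fails, then $b_1>0$ and $\zeta=b_0/b_1\in(0,a_2]$. Given a periodic solution, let $\bar y$ be the periodic response of $\zeta/(s+\zeta)$ to $y$. Over one period,
$$\int u\dot y=-\int\frac{d}{dt}|y|=0,\qquad\int u(y-\bar y)\le-\int|y|+\int|\bar y|\le0 .$$
Hence $w=\dot y+(a_2-\zeta)(y-\bar y)$ satisfies $\int uw\le0$.

The transfer function from $u$ to $w$ is $b_1s(s+a_2)/a(s)$. Its real part at $j\omega$ is $b_1(a_1a_2-a_0)\omega^2/|a(j\omega)|^2$, which is positive for $\omega\neq0$. By Parseval's identity $u$ is constant almost everywhere, and so $x$ is constant. Thus 4 fails. ∎

## IV. From order four, a regular periodic orbit need not exist

We add a faint, slowly decaying oscillation to a second order plant. The relay then switches near one of two successive troughs of this oscillation. An early switch makes a late switch more likely the next time, and conversely. We shall tune the proportion of late switches to an irrational number.

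### A. The plants

Fix $n\ge4$. For a large integer $N$ put
$$\eta=\tfrac1{100},\qquad\kappa=\eta^2,\qquad L=2\pi N-\tfrac\pi2,\qquad\delta=e^{-\kappa L}.$$
For $\nu\in[-1,1]$ define
$$G_\nu(s)=\frac{-\kappa s}{(s+2\kappa)(s+3\kappa)}-\frac{\delta e^{\kappa\nu}s}{(s+\kappa)^2+1}+\delta^4\sum_{l=3}^{n-1}\frac{l\kappa}{s+l\kappa}. \tag{7}$$
In this section, constants in $O(\cdot)$ depend only on $n$, and $N$ is sufficiently large in terms of $n$.

The plant is stable and has order exactly $n$. Also $G_\nu(0)=(n-3)\delta^4>0$ and $CB=-\kappa+O(\delta)<0$. So it is BRL-URF. Its function $E$ is
$$E(t)=\sum_{l=2}^{n-1}c_le^{-l\kappa t}+\delta e^{\kappa(\nu-t)}\sin t,$$
where $c_2=1$, $c_3=\delta^4-1$, and $c_l=\delta^4$ for $l\ge4$.

We describe the state at a switch by $v=(V_2,\dots,V_{n-1},Z)\in\mathbb R^{n-2}\times\mathbb C$, with norm $\|v\|=\sum_l|V_l|+|Z|$. Write $\mathbf 1=(1,\dots,1)$, and set
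$$Y(t;v)=\sum_{l=2}^{n-1}c_lV_le^{-l\kappa t}+\delta e^{\kappa\nu}\operatorname{Im}\bigl(Ze^{(j-\kappa)t}\bigr)-\tfrac12G_\nu(0).$$
The right side of (1) equals $2Y(t;v_k)$, where $v_k$ has coordinates
$$V_{l,k}=\sum_{m\ge0}(-1)^me^{-l\kappa(t_k-t_{k-m})},\qquad Z_k=\sum_{m\ge0}(-1)^me^{(j-\kappa)(t_k-t_{k-m})}. \tag{8}$$
With $\tau_k=t_{k+1}-t_k$, these obey
$$V_{l,k+1}=1-e^{-l\kappa\tau_k}V_{l,k},\qquad Z_{k+1}=1-e^{(j-\kappa)\tau_k}Z_k. \tag{9}$$

### B. Two windows for switching

Put $t=L+\xi$ and $W(\xi;v)=e^{2\kappa t}Y(t;v)$. Since $e^{jL}=-j$,
$$W(\xi;v)=\sum_{l=2}^{n-1}c_lV_l\bigl(\delta e^{-\kappa\xi}\bigr)^{l-2}-e^{\kappa(\xi+\nu)}\operatorname{Re}\bigl(Ze^{j\xi}\bigr)-\tfrac{n-3}2\delta^2e^{2\kappa\xi}. \tag{10}$$
We compare this with $\Phi(\xi)=1-e^{\kappa(\xi+\nu)}\cos\xi$. For $-L\le\xi\le2\pi$ and $\|v-\mathbf 1\|\le1$,
$$|W-\Phi|+|\partial_\xi(W-\Phi)|=O\bigl(\|v-\mathbf 1\|+\delta e^{-\kappa\xi}\bigr). \tag{11}$$
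The early and late windows are
$$J_0=[-2\eta,2\eta],\qquad J_1=[2\pi-4\eta,\,2\pi-3\eta].$$

**Lemma 4.** *There is $c>0$ such that, for all $\nu\in[-1,1]$:*

- (a) *$\Phi\ge c$ on $(-\infty,-2\eta]\cup[2\eta,2\pi-4\eta]$;*
- (b) *$\Phi(2\pi-3\eta)\le-c$;*
- (c) *$|\Phi'|\le4.1\eta$ on $J_0\cup J_1$;*
- (d) *$\Phi\ge c$ on $J_0$ if $\nu=-1$, and $\Phi(0)\le-c$ if $\nu=1$.*

*Proof.* For (a), use $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ and consider three ranges.

- For $\xi\le-2$, we have $\xi+\nu\le-1$.
- On $[-2,-2\eta]\cup[2\eta,\frac12]$, we have $\cos\xi\le e^{-2\kappa}$ and $\xi+\nu\le\frac32$.
- On $[\frac12,2\pi-4\eta]$, we have $\cos\xi\le e^{-8\kappa}$ and $\xi+\nu\le7.3$.

For (b), note that $\cos3\eta\ge1-4.5\kappa\ge e^{-5\kappa}$ and $2\pi-3\eta+\nu\ge5.25$. For (c), we have $|\Phi'|\le1.001(\kappa+4\eta)$. Part (d) is immediate. ∎

Let $\mathcal B=\{v:\|v-\mathbf 1\|\le2\delta\}$.

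**Definition 2.** A point $\xi\in J_0\cup J_1$ is an *exit* of $v\in\mathcal B$ if $W(\xi;v)=0$ and $W(\cdot\,;v)\ge0$ on $[-2\eta,\xi]$. Its *symbol* is the index $\sigma$ with $\xi\in J_\sigma$. The corresponding *successor* $v^+$ is given by
$$V_l^+=1-\delta^l|w|^lV_l,\qquad Z^+=1+j\delta wZ,\qquad w=e^{(j-\kappa)\xi}. \tag{12}$$
A *chain* is a sequence $(v_k,\xi_k)_{k\in\mathbb Z}$ in which $v_k\in\mathcal B$, $\xi_k$ is an exit of $v_k$, and $v_{k+1}$ is the successor.

Formula (12) is (9) with $\tau_k=L+\xi$. Since $|w|\le1.001$, successors lie in $\mathcal B$.

By (11) and Lemma 4, every $v\in\mathcal B$ has an exit, namely the first zero of $W$ to the right of $-2\eta$. The conditions defining an exit are closed in $(\nu,v,\xi)$, and these variables range over compact sets. A coordinatewise limit of shifts of a forward sequence therefore gives a chain. So chains exist for every $\nu$.

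### C. Every regular periodic orbit switches in the windows

**Lemma 5.** *Every regular periodic orbit of the RFS with plant $G_\nu$ gives a periodic chain, with $\xi_k=\tau_k-L$.*

*Proof.* The output must change sign, since otherwise $u$ and $x$ would be constant. Number the sign changes $t_k$ so that $(-1)^ky\ge0$ on $[t_k,t_{k+1}]$. Then $Y(\cdot\,;v_k)$ is nonnegative on $[0,\tau_k]$ and vanishes at both ends.

*Step 1: all intervals are long.* The real series in (8) are alternating, so $0\le V_{l,k}\le1$. Pairing consecutive terms of the complex series gives
$$|Z_k|\le\int_0^\infty\Bigl|\frac d{dt}e^{(j-\kappa)t}\Bigr|\,dt=O(1).$$
Hence $Y(0;v_k)=0$ gives $V_{2,k}-V_{3,k}=O(\delta)$.

At $t_k$, the function $(-1)^k\dot y$ has a nonnegative left limit and jumps by $-2CB$. Thus $\dot Y(0;v_k)\ge-CB$, which reads
$$3V_{3,k}-2V_{2,k}\ge1-O(\delta).$$
Therefore $V_{2,k}=1-O(\delta)$ for every $k$. By (9),
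$$e^{-2\kappa\tau_k}=\frac{1-V_{2,k+1}}{V_{2,k}}=O(\delta).$$
Using (9) again, $\|v_k-\mathbf 1\|=O(\delta^{1/2})$ for every $k$.

*Step 2: locating the switch.* By (11) and Lemma 4(b), $W(2\pi-3\eta;v_k)<0$. So $\xi_k<2\pi-3\eta$.

We have $W(\xi_k;v_k)=0$ and $\delta e^{-\kappa\xi_k}=e^{-\kappa\tau_k}=O(\delta^{1/2})$. Hence (11) gives $\Phi(\xi_k)=O(\delta^{1/2})$, and Lemma 4(a) forces $\xi_k\in J_0\cup J_1$.

Finally, (9) gives $\|v_{k+1}-\mathbf 1\|\le1.001\,\delta+O(\delta^{3/2})\le2\delta$ for every $k$. ∎

### D. Switching preserves a cone

Let $\mathbf e=(0,\dots,0,1)$. Write $v\succ v'$ if
$$\|v-v'+d\,\mathbf e\|\le d/2\quad\text{for some }d>0. \tag{13}$$

**Lemma 6.** *Fix $\nu$. Let $\xi,\xi'$ be exits of $v,v'\in\mathcal B$, with symbols $\sigma,\sigma'$.*

- (a) *If $v\succ v'$, then $\xi>\xi'$.*
- (b) *If $v\succ v'$ and $\sigma=\sigma'$, then $v^+\succ v'^+$.*
- (c) *If $\sigma=0$ and $\sigma'=1$, then $v^+\succ v'^+$.*

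*Proof.* *Step 1: proof of* (a). On $J_0\cup J_1$, the function (10) is affine in $v$, with coefficients of modulus at most $1.001$. There we also have $e^{\kappa(\xi+\nu)}\cos\xi\ge0.99$. So (13) implies
$$W(\cdot\,;v)-W(\cdot\,;v')\ge0.99\,d-1.001\,d/2\ge d/3\quad\text{on }J_0\cup J_1. \tag{14}$$
In particular $W(\xi;v')<0$. Since $W(\cdot\,;v')\ge0$ on $[-2\eta,\xi']$, we get $\xi>\xi'$.

*Step 2: the phase difference dominates.* Put $\Delta=(\xi-2\pi\sigma)-(\xi'-2\pi\sigma')$. We claim that in both (b) and (c),
$$\Delta>0,\qquad\kappa|\xi-\xi'|\le0.063\,\Delta,\qquad\|v-v'\|\le\Delta/4. \tag{15}$$
In (c) this follows from $\Delta\ge\eta$, $|\xi-\xi'|\le2\pi$ and $\|v-v'\|\le4\delta$.

In (b) we have $\Delta=\xi-\xi'>0$, which gives the first two claims. Both exits lie in one window. On it $|\partial_\xi W|\le5\eta$, by (11) and Lemma 4(c). Using (14) and $W(\xi';v')=W(\xi;v)=0$,
$$d/3\le W(\xi';v)-W(\xi;v)\le5\eta\Delta .$$
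Hence $\|v-v'\|\le3d/2\le0.225\,\Delta$.

*Step 3: the successors.* Write $w=e^\mu$ with $\mu=-\kappa\xi+j(\xi-2\pi\sigma)$, and likewise $w'=e^{\mu'}$. Then $|\mu|,|\mu'|\le0.041$. So the exponential is within $0.042$ of $1$ on the segment joining them. By (15),
$$|w-w'-j\Delta|\le(0.063+0.042\cdot1.063)\,\Delta\le\Delta/8 .$$
Now (12) gives
$$Z^+-Z'^++\delta\Delta=j\delta\bigl[(w-w'-j\Delta)+(w-w')(Z-1)+w'(Z-Z')\bigr],$$
and $V_l^+-V_l'^+=O(\delta^2\Delta)$ for each $l$. Consequently
$$\|v^+-v'^++\delta\Delta\,\mathbf e\|\le\delta\Delta\Bigl(\frac18+\frac{1.001}4+O(\delta)\Bigr)\le\frac{\delta\Delta}2 .$$
This is (13) for the successors, with $d=\delta\Delta$. ∎

The proof uses only an upper bound on $|\partial_\xi W|$, so it applies to tangential exits too.

### E. Late switches have a unique frequency

**Lemma 7.** *For each $\nu$, the symbol $1$ has the same limiting frequency $\rho(\nu)$ in every chain. The function $\rho$ is continuous, with $\rho(-1)=1$ and $\rho(1)=0$.*

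*Proof.* Fix $\nu$. Call a finite binary word *admissible* if it occurs as consecutive symbols of some chain.

*Step 1: $0U0$ and $1U1$ are never both admissible.* Here $U$ is any word, possibly empty. Suppose both occur. Align the two chains, and put primes on the one containing $1U1$. After the first symbol we have $v\succ v'$, by Lemma 6(c). This persists through $U$, by Lemma 6(b). The last symbols then contradict Lemma 6(a).

*Step 2: the numbers of ones in two admissible words of equal length differ by at most one.* Otherwise take a shortest pair in which the first word has at least two more ones than the second. For every proper nonempty prefix, the excess of ones must be exactly one. A larger excess would make the prefixes a shorter such pair, and a smaller excess would do so for the remaining suffixes. The words are therefore $1U1$ and $0U0$, contrary to Step 1.

*Step 3: the frequency exists.* The largest number of ones in an admissible word of length $m$ is subadditive in $m$. The smallest number is superadditive. By Step 2 and Fekete's lemma, both numbers divided by $m$ tend to one limit $\rho(\nu)$, and $m\rho(\nu)$ lies between them. So every admissible word $U$ of length $m$ satisfies
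$$\bigl|\#\{\text{ones in }U\}-m\rho(\nu)\bigr|\le1. \tag{16}$$

*Step 4: continuity and end values.* Let $\nu_i\to\nu$, and choose a chain for each $\nu_i$. Any subsequence has a further subsequence converging coordinatewise to a chain for $\nu$. The windows are disjoint and compact, so along it any fixed block of $m$ symbols eventually agrees with that of the limit. By (16), eventually $|\rho(\nu_i)-\rho(\nu)|\le2/m$ along this subsequence. As $m$ is arbitrary, $\rho$ is continuous.

By (11) and Lemma 4(d), all exits are late when $\nu=-1$, and all are early when $\nu=1$. ∎

**Theorem 2.** *For every $n\ge4$ and every sufficiently large $N$, the plants* (7) *are BRL-URF of order $n$. For uncountably many $\nu\in[-1,1]$, the RFS with plant $G_\nu$ has no regular periodic orbit.*

*Proof.* By Lemma 7 and the intermediate value theorem, every irrational number in $(0,1)$ equals $\rho(\nu)$ for some $\nu$. By Lemma 5, a regular periodic orbit for such a $\nu$ would give a periodic chain. Its frequency of ones would be rational, contradicting Lemma 7. ∎

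Corollary 1 and Theorem 2 together give the exact range of validity of [2, Theorem 2].

**Corollary 3.** *Let $n\ge2$. Every BRL-URF plant of order $n$ has a regular periodic orbit under relay feedback if and only if $n\le3$.*

The example also shows that the sign conditions of Theorem 1 cannot simply be dropped. Take $n=4$ and $q(s)=(s+\kappa)^2+1$. The residual is then $k_1e^{-2\kappa t}+k_2e^{-3\kappa t}$ with $k_1>0>k_2$. So one cannot allow a single negative coefficient in (P), or a single sign change in (N).

Two questions are outside our results. We have not studied the stability of the orbit in Theorem 1. And Theorem 2 does not exclude periodic Filippov solutions that slide on the repelling part of the switching hyperplane; such solutions are also set aside in [2].

## References

[1] K. J. Åström and T. Hägglund, "Automatic tuning of simple regulators with specifications on phase and amplitude margins," *Automatica*, vol. 20, pp. 645–651, 1984.

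[2] M. Rabi, "Predicting oscillations in relay feedback systems, using fixed points of Poincaré maps, and Hopf bifurcations," arXiv:2306.03394, 2023.

[3] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[4] K. J. Åström, "Oscillations in systems with relay feedback," in *Adaptive Control, Filtering, and Signal Processing*. Springer, 1995, pp. 1–25.

[5] U. Holmberg, "Relay feedback of simple systems," Ph.D. dissertation, Lund Institute of Technology, 1991.

[6] M. Rabi, "Relay self-oscillations for second order, stable, nonminimum phase plants," *IEEE Trans. Automat. Control*, vol. 66, 2021; arXiv:1810.11371.

[7] S. P. Hastings, "On the uniqueness and global asymptotic stability of periodic solutions for a third order system," *Rocky Mountain J. Math.*, vol. 7, 1977.

[8] K. H. Johansson and A. Rantzer, "Global analysis of third-order relay feedback systems," in *Proc. 13th IFAC World Congress*, 1996, pp. 1937–1942.

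[9] M. di Bernardo, K. H. Johansson, and F. Vasca, "Self-oscillations and sliding in relay feedback systems: symmetry and bifurcations," *Int. J. Bifurcation and Chaos*, vol. 11, pp. 1121–1140, 2001.

[10] A. Megretski, "Global stability of oscillations induced by a relay feedback," in *Proc. 13th IFAC World Congress*, 1996, pp. 1931–1936.

[11] J. M. Gonçalves, A. Megretski, and M. A. Dahleh, "Global stability of relay feedback systems," *IEEE Trans. Automat. Control*, vol. 46, pp. 550–562, 2001.

[12] P.-A. Bliman and A. Krasnosel'skii, "Periodic solutions of linear systems coupled with relay," *Nonlinear Analysis*, vol. 30, pp. 687–696, 1997.

[13] S. Varigonda and T. T. Georgiou, "Dynamics of relay relaxation oscillators," *IEEE Trans. Automat. Control*, vol. 46, pp. 65–77, 2001.

[14] K. Tong, C. Grussler, and M. S. Chong, "Self-sustained oscillations in discrete-time relay feedback systems," arXiv:2504.05941, 2025.

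[15] A. Das, J. van de Beek, and J. P. J. Krebbekx, "Mixed-monotone clocks and switches for self-oscillating relay feedback circuits," arXiv:2612.36823, 2026.

[16] T. I. Seidman, "Switching systems and periodicity," in *Nonlinear Semigroups, Partial Differential Equations and Attractors*, Lecture Notes in Math. 1394. Springer, 1989.

[17] P. Gurevich and S. Tikhomirov, "Symmetric periodic solutions of parabolic problems with hysteresis," arXiv:1010.4064, 2010.

[18] G. Derks, P. A. Glendinning, and A. C. Skeldon, "Creation of discontinuities in circle maps," arXiv:1903.06968, 2019.

[19] J. P. Keener, "Chaotic behavior in piecewise continuous difference equations," *Trans. Amer. Math. Soc.*, vol. 261, pp. 589–604, 1980.

[20] A. Granados, Ll. Alsedà, and M. Krupa, "The period adding and incrementing bifurcations: from rotation theory to applications," arXiv:1407.1895, 2014.

[21] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

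[22] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.
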